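# The structure of $Q_0$-matrices with bounded solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A square matrix $A$ is a $Q_0$-matrix if the linear complementarity problem LCP$(q,A)$ is solvable whenever it is feasible. Mohan, Neogy and Das [Linear Algebra Appl. 338 (2001) 275] proved that positive subdefinite matrices of rank at least two have this property. We determine, up to the class $Q$, all $Q_0$-matrices whose solution sets are bounded, that is, those in $R_0$.

If the feasible sets of $A$ are bounded, the $Q_0$ property is equivalent to a dimension condition of Hall type. For rational data this condition can be tested in polynomial time, and when it holds LCP$(q,A)$ can be solved in polynomial time. An $R_0$-matrix is in $Q_0$ if and only if, after a principal rearrangement, it is block lower triangular with a first diagonal block of this kind and a second diagonal block in $Q$. A matrix with no zero minor is in $Q_0$ if and only if it is a $Q$-matrix or a hidden $Z$-matrix.

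Suppose $A$ is rational and $A+A^{\mathrm t}$ has at most one negative eigenvalue, as for positive subdefinite matrices. Then membership in $Q$ can be tested in polynomial time, and so can membership in $Q_0$ when $A\in R_0$. Without the $R_0$ assumption the latter test is coNP-hard.

*Keywords:* $Q_0$-matrix; $Q$-matrix; Hidden $Z$-matrix; Positive subdefinite matrix; Polynomial algorithm

---

## 1. Introduction

A real matrix $A$ of order $n$ is called a *$Q_0$-matrix* if, for every $q\in\mathbb R^n$ such that

$$w-Az=q,\qquad w\geqslant0,\ z\geqslant0 \tag{1.1}$$

is consistent, some solution of (1.1) also satisfies

$$w^{\mathrm t}z=0. \tag{1.2}$$

The system (1.1), (1.2) is the linear complementarity problem LCP$(q,A)$. If it is solvable for every $q$, then $A$ is a *$Q$-matrix*. Much of the theory of this problem consists of sufficient conditions for membership in $Q_0$; see [7,11].

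Necessary and sufficient conditions are scarcer. They are known for $P_0$-matrices [2], nonnegative matrices [17], Lipschitzian matrices [18] and matrices of order less than four [12]. The rank-one case is taken up in [20]. Al-Khayyal [3] gave general conditions, without a polynomial-time test. Closest to the present work is the partial characterization of Doverspike and Lemke [10], obtained under nondegeneracy hypotheses.

Our starting point is the work of Mohan, Neogy and Das [16] on the positive subdefinite (PSBD) matrices of Crouzeix et al. [9]. They show that a PSBD matrix of rank at least two is in $Q_0$ for one of two reasons. Either it is positive semidefinite or copositive star, in which case it is a $Q$-matrix as soon as its solution sets are bounded. Or it is nonpositive, hence a $Z$-matrix, and its complementarity problems can be solved by linear programming [4,15].

We show that a division of this kind holds for *every* $Q_0$-matrix with bounded solution sets. Such a matrix consists of a block with bounded feasible sets followed by a $Q$-matrix (Theorem 3.2). Blocks of the first kind have an explicit characterization. For rational data they can be recognized, and their complementarity problems solved, by polynomially many linear programs (Theorem 3.1). So within $R_0$, both recognition and solution for $Q_0$ reduce to the same tasks for one principal submatrix and the class $Q$.

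Neither theorem assumes nondegeneracy, and to our knowledge both are new. Corollary 3.2 concerns generic matrices and may overlap with [10]. We do not characterize $Q$ in general. We do so when $A+A^{\mathrm t}$ has at most one negative eigenvalue, a class that contains all PSBD matrices (Theorem 3.4). The same class shows that the bounded-solution hypothesis cannot simply be dropped (Theorem 3.5).

Section 2 fixes notation and lists the known results we use. Section 3 contains the new results and their proofs.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$. For $\alpha\subseteq N$, write $\bar\alpha$ for its complement and $e^\alpha$ for its indicator vector. The vector of ones is $e$. The submatrix of $A$ with rows in $\alpha$ and columns in $\beta$ is $A_{\alpha\beta}$. The number of negative eigenvalues of a symmetric matrix $H$ is $\nu_-(H)$. The dimension of a cone is that of its linear span. Running times refer to rational data and are measured in bits.

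We use the following classes; see [7].

- $A\in S$ if $Az>0$ for some $z\geqslant0$, equivalently for some $z>0$. Every $Q$-matrix is in $S$.
- $A\in S_0$ if $Az\geqslant0$ for some nonzero $z\geqslant0$. Thus $A\notin S_0$ exactly when all the feasible sets (1.1) are bounded.
- $A\in R_0$ if LCP$(0,A)$ has only the zero solution. This holds exactly when all solution sets are bounded. It holds if $A\notin S_0$, and also if $A$ has no zero principal minor.
- $A$ is a *$Z$-matrix* if its off-diagonal entries are nonpositive. It is a *hidden $Z$-matrix* if there are $Z$-matrices $X,Y$ and vectors $r,s\geqslant0$ with $AX=Y$ and $r^{\mathrm t}X+s^{\mathrm t}Y>0$.
- $A$ is *row sufficient* if $z_i(A^{\mathrm t}z)_i\leqslant0$ for all $i$ implies $z_i(A^{\mathrm t}z)_i=0$ for all $i$.
- $A$ is *positive semidefinite* (PSD) if $z^{\mathrm t}Az\geqslant0$ for all $z$. It is *PSBD* if $z^{\mathrm t}Az<0$ implies $A^{\mathrm t}z\geqslant0$ or $A^{\mathrm t}z\leqslant0$.

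We regard $v=(z,w)\in\mathbb R^{2n}$ as a list of $n$ *pairs* $v_i=(z_i,w_i)$. We say that $v$ is nonnegative (positive) *on $\alpha$* if both entries of $v_i$ are nonnegative (positive) for each $i\in\alpha$. It is *supported on $\alpha$* if $v_i=0$ for $i\notin\alpha$. It is *complementary on $\alpha$* if it is nonnegative on $\alpha$ and each pair $v_i$, $i\in\alpha$, has a zero entry. For $\alpha=N$ we simply say *complementary*.

Let
$$G=\{(z,Az)\mid z\in\mathbb R^n\}.$$
The solution sets of the equations $w-Az=q$ are the cosets of $G$. Hence

$$A\in Q_0\iff v+G\text{ contains a complementary vector for every }v\geqslant0. \tag{2.1}$$

Also, $A\notin S_0$ means that $0$ is the only nonnegative vector in $G$. For $\alpha\subseteq N$ put

$$C_\alpha=\{v\in G\mid v\text{ is nonnegative on }\bar\alpha\},$$

and write $C_i$ for $C_{\{i\}}$. This cone is a copy of $\{z\mid z_j\geqslant0,\ (Az)_j\geqslant0\text{ for all }j\notin\alpha\}$.

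The following known results will be used.

**Theorem 2.1** (Ville; see [7]). *For a real matrix $M$, there is an $x\geqslant0$ with $Mx>0$ if and only if there is no nonzero $y\geqslant0$ with $M^{\mathrm t}y\leqslant0$.*

**Theorem 2.2** [8,15]. *Row sufficient matrices, in particular PSD matrices, are in $Q_0$. So are hidden $Z$-matrices.*

**Theorem 2.3** [9, Proposition 2.2]. *If $A$ is PSBD and $\operatorname{rank}(A)\geqslant2$, then $\nu_-(A+A^{\mathrm t})\leqslant1$.*

The same bound holds for every matrix of rank at most one.

**Theorem 2.4** [14,19]. *Rational linear programs can be solved in polynomial time, with an optimal vertex as output when the feasible set is a nonempty polytope. The affine hull and a relative interior point of a nonempty rational polyhedron can be found in polynomial time. A feasible rational LCP with a PSD matrix can be solved in polynomial time.*

## 3. $Q_0$-matrices and $Q$-matrices

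We begin with matrices outside $S_0$. The nonpositive case treated in [16] suggests two guesses about $A\in Q_0\setminus S_0$:

(i) Lemke's algorithm processes LCP$(q,A)$;

(ii) $A$ is a hidden $Z$-matrix.

Both are wrong in general.

**Example 3.1.** Let
$$A=\begin{bmatrix}-2&1\\1&-2\end{bmatrix}.$$
The column sums are negative, so $A\notin S_0$. Since $A^{-1}\leqslant0$, any $(z,w)$ satisfying (1.1) gives the solution $-A^{-1}q=z-A^{-1}w\geqslant0$. Thus $A\in Q_0$.

For $q=(2,-1)^{\mathrm t}$, the vector $z=(1,0)^{\mathrm t}$ is a solution. Lemke's algorithm with any covering vector $d>0$ first brings in $z_2$. The basic variables $z_0=(1+2z_2)/d_2$ and $w_1=2+z_2+d_1z_0$ then both increase, so the algorithm ends on a secondary ray.

**Example 3.2.** Let
$$A=\begin{bmatrix}0&0&0&-1\\0&0&0&-1\\0&0&0&1\\-1&-1&-1&0\end{bmatrix}.$$
The first and last rows show that $A\notin S_0$. If LCP$(q,A)$ is feasible, then $q_4\geqslant0$ and $\min\{q_1,q_2\}\geqslant\max\{0,-q_3\}$. Choose $k\in\{1,2\}$ attaining the minimum, put $z_4=q_k$ and $z_k=q_4$, and set the other entries to zero. This is a solution, so $A\in Q_0$.

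For each $i$, every $(z,Az)\in C_i$ has $z_4=0$. By Theorem 3.3 below, $A$ is not a hidden $Z$-matrix.

The correct statement is the following.

**Theorem 3.1.** *Suppose $A\notin S_0$. The following are equivalent:*

(i) *$A\in Q_0$;*

(ii) *$\dim C_\alpha\geqslant|\alpha|$ for every $\alpha\subseteq N$;*

(iii) *LCP$((I-A)e^\alpha,A)$ is solvable for every $\alpha\subseteq N$.*

*For rational $A$ these conditions can be tested in polynomial time. If they fail, the test returns a set $\alpha$ violating both* (ii) *and* (iii)*. If they hold, then for every rational $q$ one can solve LCP$(q,A)$, or find that it is infeasible, in polynomial time.*

The proof needs four lemmas.

**Lemma 3.1.** *Let $U$ be a subspace of $\mathbb R^{2k}$, regarded as a space of $k$ pairs. If $v+U$ contains a complementary vector for every $v\geqslant0$, then $\dim U\geqslant k$.*

**Proof.** Each complementary vector lies in one of $2^k$ coordinate subspaces $E$ of dimension $k$. The finitely many subspaces $E+U$ cover the nonnegative orthant, so one of them is $\mathbb R^{2k}$. □

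Adding a vector of $C_i$ to a feasible point can decrease only the $i$th pair. For a hidden $Z$-matrix one makes such moves for as long as possible, and this is the linear program of Mangasarian [15] and of Cottle and Pang [6]. In general the moves may cancel one another and never end. When that happens, we merge the indices involved and treat them as one index. The next definition records what a merged set must satisfy.

A *cell* is a nonempty set $\alpha\subseteq N$, together with a subspace $V_\alpha\subseteq G$ of vectors supported on $\alpha$, such that:

(a) $\dim V_\alpha\leqslant|\alpha|-1$;

(b) for every $u\in V_\alpha$ there is an $i\in\alpha$ such that both entries of $u_i$ are nonnegative;

(c) if $v\in\mathbb R^{2n}$ is nonnegative on $\alpha$ and no vector of $v+V_\alpha$ is positive on $\alpha$, then some vector of $v+V_\alpha$ is complementary on $\alpha$.

Every singleton, with the zero subspace, is a cell.

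**Lemma 3.2.** *If $\alpha$ is a cell and $C_\alpha\subseteq V_\alpha$, then $\alpha$ violates conditions* (ii) *and* (iii) *of Theorem 3.1.*

**Proof.** Condition (ii) fails by (a). The vector $v=(e^\alpha,e^\alpha)$ satisfies (1.1) for $q=(I-A)e^\alpha$. Suppose $v'\in v+G$ is complementary. Then $v'-v$ is nonnegative on $\bar\alpha$, so it lies in $C_\alpha\subseteq V_\alpha$. It has an entry $-1$ in every pair of $\alpha$, contradicting (b). □

For the next two lemmas assume $A\notin S_0$. Let $\mathcal P$ be a partition of $N$ into cells, and suppose that a vector
$$c^\alpha\in C_\alpha\setminus V_\alpha$$
has been chosen for each $\alpha\in\mathcal P$. For $\mathcal D\subseteq\mathcal P$ put $V_{\mathcal D}=\sum_{\alpha\in\mathcal D}V_\alpha$. Call $\mathcal D$ *dependent* if
$$\sum_{\alpha\in\mathcal D}\lambda_\alpha c^\alpha\in V_{\mathcal P}$$
for some $\lambda_\alpha\geqslant0$, not all zero. Otherwise call it *free*.

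**Lemma 3.3.** *Let $\mathcal D$ be free and let $v\geqslant0$. The linear program*

$$\text{maximize }\sum_{\alpha\in\mathcal D}\lambda_\alpha\quad\text{subject to}\quad \bar v=v+\sum_{\alpha\in\mathcal D}\lambda_\alpha c^\alpha+u\geqslant0,\quad\lambda\geqslant0,\quad u\in V_{\mathcal D} \tag{3.1}$$

*has a nonempty bounded feasible set. If $\bar v$ is optimal and $\alpha\in\mathcal D$, then no vector of $\bar v+V_\alpha$ is positive on $\alpha$.*

**Proof.** The point $\lambda=0$, $u=0$ is feasible. For a recession direction $(\lambda,u)$, the vector $\sum\lambda_\alpha c^\alpha+u$ is a nonnegative member of $G$, and so it is zero. Since $\mathcal D$ is free, $\lambda=0$, and then $u=0$. Thus the feasible set is bounded.

Suppose $\bar v+u'$ is positive on $\alpha$, where $u'\in V_\alpha$. On $\bar\alpha$ the vector $u'$ vanishes and $c^\alpha$ is nonnegative. Hence $\bar v+u'+\varepsilon c^\alpha\geqslant0$ for small $\varepsilon>0$, contradicting optimality. □

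**Lemma 3.4.** *Let $\mathcal D$ be a minimal dependent family. Then $|\mathcal D|\geqslant2$, and*
$$\beta=\bigcup_{\alpha\in\mathcal D}\alpha,\qquad V_\beta=V_{\mathcal D}+\operatorname{span}\{c^\alpha\mid\alpha\in\mathcal D\}$$
*form a cell.*

**Proof.** By minimality there is a relation
$$\sum_{\alpha\in\mathcal D}\lambda_\alpha c^\alpha=\sum_{\gamma\in\mathcal P}u^\gamma,\qquad u^\gamma\in V_\gamma,$$
in which every $\lambda_\alpha$ is positive. Let $\gamma\in\mathcal P\setminus\mathcal D$. Each $c^\alpha$ on the left is nonnegative on $\gamma$, so $u^\gamma$ is a nonnegative member of $G$. Therefore $u^\gamma=0$, and each of these $c^\alpha$ vanishes on $\gamma$. Thus the vectors of $V_\beta$ are supported on $\beta$, and

$$\sum_{\alpha\in\mathcal D}\lambda_\alpha c^\alpha\in V_{\mathcal D}. \tag{3.2}$$

Since $c^\alpha\notin V_\alpha$, this forces $|\mathcal D|\geqslant2$. We now check the three properties.

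(a) By (3.2),
$$\dim V_\beta\leqslant\sum_{\alpha\in\mathcal D}(|\alpha|-1)+|\mathcal D|-1=|\beta|-1.$$

(b) Write $u\in V_\beta$ as $\sum_{\alpha\in\mathcal D}(\mu_\alpha c^\alpha+y^\alpha)$ with $y^\alpha\in V_\alpha$. By (3.2) we may add any real multiple of $\lambda$ to $\mu$, adjusting the $y^\alpha$. Since $\lambda>0$, we can arrange that $\mu\geqslant0$ and $\mu_\gamma=0$ for some $\gamma\in\mathcal D$. Then $u-y^\gamma$ is nonnegative on $\gamma$. Property (b) for $\gamma$ gives an $i\in\gamma$ with $u_i\geqslant y^\gamma_i\geqslant0$.

(c) Let $v$ be nonnegative on $\beta$, and suppose no vector of $v+V_\beta$ is positive on $\beta$. The pairs outside $\beta$ play no role, so we take them to be zero. Let $K$ be the set of nonnegative vectors in $v+V_\beta$. Some entry of a pair in $\beta$ vanishes throughout $K$, since otherwise an average of members of $K$ would be positive on $\beta$. Let $\gamma\in\mathcal D$ contain the index of that pair.

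The family $\mathcal D\setminus\{\gamma\}$ is free. Lemma 3.3 gives a $\bar v\in K$ such that, for each $\alpha\in\mathcal D\setminus\{\gamma\}$, no vector of $\bar v+V_\alpha$ is positive on $\alpha$. The same holds for $\alpha=\gamma$, because a vector of $\bar v+V_\gamma$ that is positive on $\gamma$ would belong to $K$.

Now apply property (c) to each cell of $\mathcal D$. The resulting corrections have disjoint supports. Adding all of them to $\bar v$ gives a vector of $v+V_\beta$ that is complementary on $\beta$. □

**Proof of Theorem 3.1.** The problems in (iii) are feasible, so (i) implies (iii).

Assume (i), and let $v\geqslant0$ be supported on $\alpha$. By (2.1) there is a complementary $v'\in v+G$, and $v'-v\in C_\alpha$. Apply Lemma 3.1 to the restriction of $\operatorname{span}C_\alpha$ to the pairs in $\alpha$. This gives (ii).

For the converses, start with the partition $\mathcal P$ of $N$ into singletons and repeat the following steps.

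1. If $C_\alpha\subseteq V_\alpha$ for some $\alpha\in\mathcal P$, stop. Otherwise choose $c^\alpha\in C_\alpha\setminus V_\alpha$ for every cell that does not yet have such a vector.
2. If $\mathcal P$ is free, stop. Otherwise replace a minimal dependent family by the single cell given by Lemma 3.4.

Each merger reduces the number of cells, so there are at most $n-1$ mergers. If the procedure stops in step 1, then (ii) and (iii) both fail by Lemma 3.2.

Suppose it stops in step 2, and let $v\geqslant0$. Apply Lemma 3.3 with $\mathcal D=\mathcal P$, and then property (c) in every cell. This yields a complementary vector in $v+G$, so $A\in Q_0$. Hence each of (ii) and (iii) implies (i).

*Time for the test.* From $A$ and $\alpha$ alone, Theorem 2.4 gives a relative interior point $c$ of $C_\alpha$ and a basis $b^1,\dots,b^d$ of its span. For a positive $\varepsilon$ of polynomial size, the vectors $c,c+\varepsilon b^1,\dots,c+\varepsilon b^d$ lie in $C_\alpha$ and span the same space. Step 1 checks whether one of them lies outside $V_\alpha$.

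The sizes of all the chosen vectors are therefore bounded by one polynomial in the size of $A$, whatever mergers came before. Every $V_\alpha$ has a basis consisting of such vectors. Dependence of a family is a linear feasibility problem, and a minimal dependent family is found by trying to delete cells one at a time. So the test takes polynomial time.

*Time for a solution.* Given $q$, use linear programming to find a $v$ satisfying (1.1), or to find that there is none. Solve (3.1) for the final partition. Then carry out the proof of Lemma 3.4(c) recursively, undoing the mergers. For each merger, at most $2n$ linear programs locate the vanishing entry, and one program of the form (3.1) updates the current vector.

There are at most $n$ updates. In each we take an optimal vertex, with $u$ expressed in one of the bases above. The constraint matrix does not depend on the current vector $v$, and the right-hand side is linear in $v$. So the update has the form $v\mapsto Tv$, where $T$ is a rational matrix of size polynomial in that of $A$. A product of at most $n$ such matrices has polynomial size. Hence all the linear programs have polynomial size. □

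**Remark 3.1.** Bounded feasible sets alone do not make the problem easy. For positive integers $a_1,\dots,a_m,T$, consider the problem
$$w_j=a_j-z_j\ \ (j\leqslant m),\qquad w_{m+1}=\sum_{j\leqslant m}z_j-T-z_{m+1},\qquad w_{m+2}=T-\sum_{j\leqslant m}z_j-z_{m+2}.$$
Its matrix is not in $S_0$, and it is solvable exactly when some of the $a_j$ sum to $T$. This is essentially the NP-hardness reduction of Chung [5].

We now allow unbounded feasible sets. Call one of the $2n$ entries *unbounded* if it is positive in some nonnegative vector of $G$, and *bounded* otherwise. Call an index $i$ *bounded* if both entries of its pair are bounded, and *half-bounded* if exactly one is. These notions depend only on $A$ and can be determined by $2n$ linear programs.

**Lemma 3.5.** (i) *If $g\in G$ is nonnegative at all bounded entries, then it vanishes at all of them.*

(ii) *Let $A\in Q_0$, and let $v$ vanish at all bounded entries. Then $v+G$ contains a complementary vector that vanishes at all bounded entries.*

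(iii) *If $A\in Q_0\cap R_0$, then no index is half-bounded.*

**Proof.** By taking a sum, we obtain a nonnegative $\rho\in G$ that is positive at every unbounded entry.

(i) For large $t$, the vector $g+t\rho$ is a nonnegative member of $G$. Both it and $\rho$ vanish at the bounded entries, so $g$ does too.

(ii) For large $t$ we have $v+t\rho\geqslant0$. By (2.1) there is a complementary $v'\in v+G$. Apply (i) to $v'-v$.

(iii) Suppose $i$ is half-bounded. Let $v$ equal $-1$ at the unbounded entry of the $i$th pair and $0$ elsewhere, and take $v'$ as in (ii). Then $v'-v$ is a nonzero nonnegative vector of $G$. It agrees with $v'$ outside the $i$th pair, and the bounded entry of its $i$th pair is zero. So it is complementary, contradicting $A\in R_0$. □

**Theorem 3.2.** *For any $A\in\mathbb R^{n\times n}$ the following are equivalent:*

(i) *$A\in Q_0$ and no index is half-bounded;*

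(ii) *there is a set $\alpha\subseteq N$ such that*
$$A_{\alpha\bar\alpha}=0,\qquad A_{\alpha\alpha}\in Q_0\setminus S_0,\qquad A_{\bar\alpha\bar\alpha}\in Q,$$
*where conditions on empty blocks are omitted.*

*In that case $\alpha$ is the set of bounded indices. In particular, an $R_0$-matrix is in $Q_0$ if and only if it satisfies* (ii).

**Proof.** Assume (i). Let $\alpha$ be the set of bounded indices and put $\beta=\bar\alpha$. The bounded entries are exactly those of the pairs in $\alpha$.

Let $U$ be the space of vectors of $G$ supported on $\beta$. It consists of the vectors $(z,Az)$ with $z_\alpha=0$ and $A_{\alpha\beta}z_\beta=0$, so
$$\dim U=|\beta|-\operatorname{rank}(A_{\alpha\beta}).$$
By Lemma 3.5(ii), $v+U$ contains a complementary vector whenever $v$ is supported on $\beta$. Lemma 3.1 gives $\dim U\geqslant|\beta|$. Hence $A_{\alpha\beta}=0$.

Apply Lemma 3.5(ii) to $v=(0,q)$ with $q_\alpha=0$. It gives a solution of LCP$(q,A)$ with $z_\alpha=0$, and hence a solution of LCP$(q_\beta,A_{\beta\beta})$. Since $q_\beta$ is arbitrary, $A_{\beta\beta}\in Q$.

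Suppose $z_\alpha\geqslant0$ and $A_{\alpha\alpha}z_\alpha\geqslant0$, and put $z_\beta=0$. Lemma 3.5(i), applied to $(z,Az)$, gives $z_\alpha=0$. Thus $A_{\alpha\alpha}\notin S_0$.

Finally, take a feasible pair $(z_\alpha,w_\alpha)$ of LCP$(q_\alpha,A_{\alpha\alpha})$ and extend it by zeros to a vector $v\geqslant0$. By (2.1), $v+G$ contains a complementary vector. Since $A_{\alpha\beta}=0$, its restriction to $\alpha$ solves LCP$(q_\alpha,A_{\alpha\alpha})$. So $A_{\alpha\alpha}\in Q_0$, and (ii) holds.

Now assume (ii), and again put $\beta=\bar\alpha$. If LCP$(q,A)$ is feasible, then so is LCP$(q_\alpha,A_{\alpha\alpha})$, which therefore has a solution $z_\alpha$. Any solution of

$$\mathrm{LCP}(q_\beta+A_{\beta\alpha}z_\alpha,\ A_{\beta\beta}) \tag{3.3}$$

completes it to a solution of LCP$(q,A)$. Hence $A\in Q_0$. Both entries of each pair in $\alpha$ are bounded, because $A_{\alpha\beta}=0$ and $A_{\alpha\alpha}\notin S_0$. Both entries of each pair in $\beta$ are unbounded, because $A_{\alpha\beta}=0$ and $A_{\beta\beta}\in S$. This proves (i) and identifies $\alpha$.

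The last assertion follows from Lemma 3.5(iii). □

**Corollary 3.1.** *Let $A\in R_0$.*

(i) *If $A$ is irreducible and $A\in Q_0$, then $A\in Q$ or $A\notin S_0$.*

(ii) *For rational $A$, membership in $Q_0$ can be decided in polynomial time together with at most one test of whether a principal submatrix is in $Q$.*

(iii) *For rational $A\in Q_0$ and rational $q$, a feasible LCP$(q,A)$ reduces in polynomial time to at most one LCP whose matrix is a principal submatrix of $A$ and lies in $Q$.*

**Proof.** For (i), irreducibility forces $\alpha=\emptyset$ or $\alpha=N$ in Theorem 3.2.

For (ii), compute the set $\alpha$ of bounded indices. If some index is half-bounded, or if $A_{\alpha\bar\alpha}\neq0$, then $A\notin Q_0$. Otherwise $A_{\alpha\alpha}\notin S_0$ by Lemma 3.5(i), and Theorem 3.1 tests whether $A_{\alpha\alpha}\in Q_0$. It remains only to test whether $A_{\bar\alpha\bar\alpha}\in Q$.

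For (iii), solve LCP$(q_\alpha,A_{\alpha\alpha})$ by Theorem 3.1 and pass to (3.3). □

The next theorem identifies the matrices in Theorem 3.1 that are hidden $Z$-matrices.

**Theorem 3.3.** *Suppose $A\notin S_0$. Then $A$ is a hidden $Z$-matrix if and only if there are linearly independent vectors $c^i\in C_i$, $i\in N$.*

**Proof.** Write $c^i=(x^i,Ax^i)$ and put $X=-[x^1,\dots,x^n]$ and $Y=AX$. The conditions $c^i\in C_i$ say exactly that $X$ and $Y$ are $Z$-matrices. The $c^i$ are independent exactly when $X$ is nonsingular.

Suppose $X$ is nonsingular, and let $\lambda\geqslant0$ satisfy $X\lambda\leqslant0$ and $Y\lambda\leqslant0$. Since $A\notin S_0$, we have $X\lambda=0$, so $\lambda=0$. Theorem 2.1, applied to $[X^{\mathrm t},Y^{\mathrm t}]$, gives $r,s\geqslant0$ with $r^{\mathrm t}X+s^{\mathrm t}Y>0$.

Conversely, suppose such $r$ and $s$ exist. Then
$$\operatorname{diag}(r)X+\operatorname{diag}(s)Y=\big(\operatorname{diag}(r)+\operatorname{diag}(s)A\big)X$$
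is a $Z$-matrix with positive column sums. It is strictly diagonally dominant by columns, hence nonsingular. So $X$ is nonsingular. □

**Corollary 3.2.** *Suppose every square submatrix of $A$ is nonsingular. Then $A\in Q_0$ if and only if $A$ is a $Q$-matrix or a hidden $Z$-matrix. In particular, these two classes exhaust $Q_0$ up to a set of measure zero.*

**Proof.** Both classes lie in $Q_0$. Let $A\in Q_0\setminus Q$. The matrix is irreducible and in $R_0$, so $A\notin S_0$ by Corollary 3.1. By Theorem 3.1, each $C_i$ contains a nonzero vector.

By hypothesis, any $n$ of the $2n$ linear forms $z_j$, $(Az)_j$ are independent. So the constraints active at a nonzero point of $C_i$ are independent, and $\dim C_i=n$. We can therefore choose independent vectors $c^i\in C_i$ one after another. Now apply Theorem 3.3. □

By Corollary 3.1, only the class $Q$ remains to be recognized. We do this under the inertia condition that PSBD matrices satisfy by Theorem 2.3. A PSD matrix is in $Q$ exactly when it is in $S$, by Theorem 2.2. So let $H=A+A^{\mathrm t}$ and assume $\nu_-(H)=1$.

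Choose $p$ with $p^{\mathrm t}Hp<0$ and put
$$u=Hp,\qquad\theta=-1/(p^{\mathrm t}Hp)>0,\qquad M=A+\theta uu^{\mathrm t}.$$
For any $x$, the vector $x'=x+\theta(u^{\mathrm t}x)p$ satisfies $p^{\mathrm t}Hx'=0$. Since $\nu_-(H)=1$, it follows that $0\leqslant x'^{\mathrm t}Hx'=x^{\mathrm t}Hx+\theta(u^{\mathrm t}x)^2$. Hence

$$2x^{\mathrm t}Mx\geqslant\theta(u^{\mathrm t}x)^2. \tag{3.4}$$

In particular $M$ is PSD. Two solutions $z,z'$ of LCP$(q,M)$ satisfy $(z-z')^{\mathrm t}M(z-z')\leqslant0$, so $u^{\mathrm t}z=u^{\mathrm t}z'$ by (3.4). Denote this common value by $h(q)$. If $M\in S$, then $h$ is defined on all of $\mathbb R^n$.

The proof below reduces the problem to one scalar equation, a device used for rank-one games by Adsul et al. [1].

**Theorem 3.4.** *Suppose $\nu_-(A+A^{\mathrm t})=1$. Then $A\in Q$ if and only if $M\in S$ and*

$$\big(1-\theta h(-u)\big)\big(1+\theta h(u)\big)>0. \tag{3.5}$$

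**Proof.** If $M\notin S$, Theorem 2.1 gives a nonzero $y\geqslant0$ with $M^{\mathrm t}y\leqslant0$. Then $u^{\mathrm t}y=0$ by (3.4), so $A^{\mathrm t}y\leqslant0$. Thus LCP$(-e,A)$ is infeasible and $A\notin Q$.

Assume $M\in S$. The graph of $h$ is a finite union of polyhedral cones, one for each complementarity pattern. So $\mathbb R^n$ is covered by finitely many closed polyhedral cones on each of which $h$ is linear. Hence $h$ is positively homogeneous and Lipschitz continuous.

A vector $z$ solves LCP$(q,A)$ exactly when it solves LCP$(q-\theta tu,M)$ with $t=u^{\mathrm t}z$. So LCP$(q,A)$ is solvable if and only if the continuous function
$$g_q(t)=t-h(q-\theta tu)$$
has a zero. For fixed $q$, the difference $g_q-g_0$ is bounded. Moreover,
$$g_0(t)=\begin{cases}t\,(1-\theta h(-u)),&t\geqslant0,\\ t\,(1+\theta h(u)),&t\leqslant0.\end{cases}$$

If (3.5) holds, every $g_q$ takes both signs, so $A\in Q$. If (3.5) fails, then $g_0\geqslant0$ everywhere or $g_0\leqslant0$ everywhere. Put $\tau=1$ in the first case and $\tau=-1$ in the second. For $q=\theta\tau u$ we have $g_q(t)=g_0(t-\tau)+\tau$, which never vanishes. So $A\notin Q$. □

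**Corollary 3.3.** *For rational $A$ with $\nu_-(A+A^{\mathrm t})\leqslant1$, membership in $Q$ can be decided in polynomial time. If in addition $A\in R_0$, so can membership in $Q_0$.*

**Proof.** Symmetric Gaussian elimination either shows that $A$ is PSD or finds a rational $p$ as above. The first case needs one linear program. The second needs one linear program and two PSD complementarity problems. Principal submatrices inherit the bound on $\nu_-$, so the last assertion follows from Corollary 3.1(ii). □

Half-bounded indices change the situation, even for matrices that are almost skew-symmetric.

**Theorem 3.5.** *It is coNP-hard to decide whether a rational matrix $A$ with $\nu_-(A+A^{\mathrm t})=1$ is in $Q_0$. This remains true for matrices that differ from a skew-symmetric matrix in a single entry.*

**Proof.** Let $a_1,\dots,a_m,T$ be positive integers with $T<\sum_ja_j$. It is NP-complete to decide whether $\sum_{j\in J}a_j=T$ for some set $J$ [13]. Put
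$$B_\pm=\begin{bmatrix}-I&e\\a^{\mathrm t}&-(T\pm\frac12)\end{bmatrix},\qquad A=\begin{bmatrix}0&-B_-^{\mathrm t}\\B_+&0\end{bmatrix}.$$
The matrix $B_+-B_-$ has one nonzero entry, so $A$ has the stated form and $\nu_-(A+A^{\mathrm t})=1$. Write $z=(x,x_0,y,y_0)$ with $x,y\in\mathbb R^m$. We show that $A\in Q_0$ exactly when no such $J$ exists.

*Case 1. No such $J$ exists.* The products $z_i(A^{\mathrm t}z)_i$ are
$$x_j(a_jy_0-y_j),\qquad x_0\big(e^{\mathrm t}y-(T+\tfrac12)y_0\big),\qquad y_j(x_j-x_0),\qquad y_0\big((T-\tfrac12)x_0-a^{\mathrm t}x\big).$$
Their sum is $-x_0y_0$. Suppose they are all nonpositive and not all zero. Then $x_0y_0>0$. Dividing $(x,x_0)$ by $x_0$ and $(y,y_0)$ by $y_0$ preserves the sign of each product, so we may take $x_0=y_0=1$.

If $x_j>0$, then $y_j\geqslant a_j>0$, and hence $x_j\leqslant1$. If $x_j\leqslant0$, then $y_j\geqslant0$. With $J=\{j\mid x_j>0\}$ we obtain
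$$T-\tfrac12\leqslant a^{\mathrm t}x\leqslant\sum_{j\in J}a_j\leqslant e^{\mathrm t}y\leqslant T+\tfrac12.$$
So $\sum_{j\in J}a_j=T$, a contradiction. Thus $A$ is row sufficient, and $A\in Q_0$ by Theorem 2.2.

*Case 2. Such a $J$ exists.* Let $\delta_j=0$ for $j\in J$ and $\delta_j=1$ otherwise, and take $q=(\delta,0,0,-1)$. The entries of $q+Az$ paired with $x_j$, $x_0$, $y_j$ and $y_0$ are, respectively,
$$\delta_j+y_j-a_jy_0,\qquad(T-\tfrac12)y_0-e^{\mathrm t}y,\qquad x_0-x_j,\qquad a^{\mathrm t}x-(T+\tfrac12)x_0-1.$$
The point $x=2e$, $x_0=2$, $y=0$, $y_0=0$ is feasible.

At any feasible point, $Ty_0\leqslant e^{\mathrm t}y\leqslant(T-\frac12)y_0$, so $y_0=0$ and $y=0$. A solution must therefore have $x_j=0$ for $j\notin J$. But then $a^{\mathrm t}x\leqslant Tx_0$, and the last entry of $q+Az$ is negative. So there is no solution, and $A\notin Q_0$. □

**Remark 3.2.** By Theorem 3.5 and the first part of Corollary 3.3, the hypothesis $A\in R_0$ cannot be dropped from Corollary 3.1(ii) unless $\mathrm P=\mathrm{NP}$. Nor can it be dropped from the last assertion of Theorem 3.2, as the following PSBD matrix from [16] shows.

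**Example 3.3.** Let
$$A=\begin{bmatrix}0&2\\-1&0\end{bmatrix}.$$
By [16, Example 3.1 and Theorem 3.5], $A\in Q_0$. It is irreducible. It is not in $Q$, since its second row is nonpositive. It is in $S_0$, since its second column is nonnegative. So it does not satisfy condition (ii) of Theorem 3.2. Both indices are half-bounded, and $z=(0,1)^{\mathrm t}$ solves LCP$(0,A)$.

## References

[1] B. Adsul, J. Garg, R. Mehta, M. Sohoni, Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm, in: Proc. 43rd ACM Symposium on Theory of Computing, 2011, pp. 195–204.

[2] M. Aganagić, R.W. Cottle, A constructive characterization of $Q_0$-matrices with nonnegative principal minors, Math. Programming 37 (1987) 223–231.

[3] F.A. Al-Khayyal, Necessary and sufficient conditions for the existence of complementary solutions and characterizations of the matrix classes $Q$ and $Q_0$, Math. Programming 51 (1991) 247–255.

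[4] R. Chandrasekaran, A special case of the complementary pivot problem, Opsearch 7 (1970) 263–268.

[5] S.J. Chung, NP-completeness of the linear complementarity problem, J. Optim. Theory Appl. 60 (1989) 393–399.

[6] R.W. Cottle, J.S. Pang, On solving linear complementarity problems as linear programs, Math. Programming Stud. 7 (1978) 88–107.

[7] R.W. Cottle, J.S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, New York, 1992.

[8] R.W. Cottle, J.S. Pang, V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra Appl. 114/115 (1989) 231–249.

[9] J.-P. Crouzeix, A. Hassouni, A. Lahlou, S. Schaible, Positive subdefinite matrices, generalized monotonicity and linear complementarity problems, SIAM J. Matrix Anal. Appl. 22 (2000) 66–85.

[10] R.D. Doverspike, C.E. Lemke, A partial characterization of a class of matrices defined by solutions to the linear complementarity problem, Math. Oper. Res. 7 (1982) 272–294.

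[11] B.C. Eaves, The linear complementarity problem, Management Sci. 17 (1971) 612–634.

[12] J.T. Fredricksen, L.T. Watson, K.G. Murty, A finite characterization of $K$-matrices in dimensions less than four, Math. Programming 35 (1986) 17–31.

[13] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[14] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, Polynomial solvability of convex quadratic programming, Soviet Math. Dokl. 20 (1979) 1108–1111.

[15] O.L. Mangasarian, Linear complementarity problems solvable by a single linear program, Math. Programming 10 (1976) 263–270.

[16] S.R. Mohan, S.K. Neogy, A.K. Das, More on positive subdefinite matrices and the linear complementarity problem, Linear Algebra Appl. 338 (2001) 275–285.

[17] G.S.R. Murthy, T. Parthasarathy, Some properties of fully semimonotone $Q_0$-matrices, SIAM J. Matrix Anal. Appl. 16 (1995) 1268–1286.

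[18] G.S.R. Murthy, T. Parthasarathy, B. Sriparna, Constructive characterization of Lipschitzian $Q_0$-matrices, Linear Algebra Appl. 252 (1997) 323–337.

[19] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[20] K.C. Sivakumar, A complementarity property of rank-one multiplicative maps, arXiv:2609.37197, 2026.
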